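# Lower Bounds for Multidimensional Assignment Problem Minimizing the Sum of Squared Errors in Three-Dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ sets of $n$ points in $\mathbb{Q}^d$, we want to form $n$ disjoint clusters, each containing one point of every set, so that the sum of squared distances within clusters is minimum. Kuroki and Matsui proved that this problem is NP-hard and obtained the approximation ratio $5/2-3/k$ by rounding a second-order cone programming relaxation.

We show that for every fixed $k\ge3$, and already for $d=3$, no randomized polynomial time algorithm has a constant ratio below $2-2/k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, when $k$ is part of the input, the best constant ratio is exactly $2$ in every fixed dimension $d\ge3$. We also prove that, for every $k\ge 3$, the integrality gap of the Kuroki–Matsui relaxation and the worst-case ratio of their algorithm both equal $2-1/(k-1)$. The extremal families lie in $\mathbb{Q}^3$. For $k=3$ they lie in the plane and show that the ratio $3/2$ of that algorithm is tight.

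**Key words:** multidimensional assignment problem, hardness of approximation, fixed dimension, integrality gap, second-order cone programming

## 1. Introduction

Let $V_1,\dots,V_k\subseteq\mathbb{Q}^d$ be sets of $n$ points each, where $k\ge3$. We say that the points of $V_i$ have *color* $i$. A *clique* consists of one point of each color, and its *weight* is the sum of the squared Euclidean distances between its points. A *solution* is a partition of all the points into $n$ cliques. We denote the minimum total weight of a solution by $z^{**}$.

Kuroki and Matsui [11] derived this problem from a Gaussian model of data association and proved its NP-hardness for $k=3$ and $d\ge2$. They introduced a second-order cone programming relaxation, with optimal value $z^*$, and rounded it to a solution of expected weight at most $(5/2-3/k)z^*$. In target tracking the dimension $d$ is small, and many geometric problems have approximation schemes in fixed dimension. One might therefore expect a much better ratio in that case.

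In this paper, we prove two lower bounds, both for $d=3$. The first concerns all algorithms. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant ratio below $2-2/k$ is attainable in randomized polynomial time (Theorem 11). The second concerns the method of [11] and is unconditional. A small change in the analysis of [11] gives the ratio $2-1/(k-1)$, and we show that this value is exact both for the relaxation and for the algorithm (Theorem 15). So the bound $5/2-3/k$ is tight for $k=3$ and for no larger $k$. For fixed $k$ and $d\ge3$, the two theorems confine the best possible ratio to an interval of length less than $1/k$. We do not determine its position in this interval, and we do not decide whether the planar case has an approximation scheme.

Bandelt, Crama and Spieksma [4] analyzed hub heuristics for multidimensional assignment. Their bounds are $2-2/k$ for metric weights and $4-6/k$ for squared distances. For squared Euclidean distances a hub argument in fact gives the ratio $2$, as is known for Wasserstein barycenters (see von Lindheim [13]). The barycenter problem is the fractional version of our problem, and the two optimal values can differ [8]. Altschuler and Boix-Adserà showed that barycenters are NP-hard to compute in general [2] but computable in polynomial time in fixed dimension [1]. Our result shows that the integral version behaves very differently. Finding a sparse barycenter is NP-hard even in the plane [6]. For min-sum clustering with squared distances, which has no color constraints, the factor $1.056$ is NP-hard when the dimension is unrestricted [9]. We know of no published result that excludes an approximation scheme for our problem in fixed dimension.

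We borrow two ideas. The first is that mass can be moved almost for free along a finely sampled curve when distances are squared. Andoni, Naor and Neiman [3] used such curves to embed snowflaked metrics into the Wasserstein space over $\mathbb{R}^3$. De Berg et al. [5] used them to prove APX-hardness of the traveling salesman problem with squared distances. The second is random sampling of the constraints of a hard instance, as in Trevisan [14] and Lee and Manurangsi [12]. We need a strong form of it, in which every choice of short lists of labels spans almost a forest.

## 2. Relaxation and Network Formulation

In this section, we recall the relaxation of [11] and sharpen its analysis. Then we introduce a routing problem on networks and realize it in $\mathbb{Q}^3$.

We write $\boldsymbol e_1,\dots,\boldsymbol e_k$ for the unit vectors of $\mathbb{Z}^k$ and $\boldsymbol 1$ for their sum. For $a\in\mathbb{Z}^k$, let $\operatorname{osc}(a)=\max_i a_i-\min_i a_i$.

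Our constructions use repeated points, and those of Section 4 use real coordinates. Moving every point by at most $\theta\le1$ changes the weight of any solution or matching, and the constraint functions below, by $\mathrm O(k^2n\theta(1+\mathrm{diam}))$. We can therefore make all points distinct and rational with negligible error.

### 2.1. Second-Order Cone Programming Relaxation

Let $\boldsymbol x$ consist of a fractional perfect matching between $V_i$ and $V_j$ for every pair of colors. For $u\in V_i$ and $j\ne i$, let $p_j(u)=\sum_{v\in V_j}x(u,v)(v-u)$ be the mean displacement from $u$ to color $j$. Define

$$S_i=\sum_{u\in V_i}\sum_{j\ne i}\sum_{v\in V_j}x(u,v)\|v-u\|^2,\qquad 
\Phi_i=\sum_{u\in V_i}\ \sum_{j<l,\ j,l\ne i}\|p_j(u)-p_l(u)\|^2 .$$

In this notation, the relaxation of [11] is

$$\text{SOCPR:}\quad \min\ z\quad\text{s.t.}\quad z\ge\tfrac12\sum_{i}S_i,\qquad z\ge S_i+\Phi_i\quad(i=1,\dots,k).$$

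**Algorithm 1** (Kuroki–Matsui [11]).

**Step 1:** Find an optimal solution $(z^*,\boldsymbol x)$ of SOCPR.

**Step 2:** Choose a color $i$, the *hub*, uniformly at random.

**Step 3:** Independently for each $j\neq i$, write the restriction of $\boldsymbol x$ to $V_i\times V_j$ as a convex combination of perfect matchings, and sample one matching from it.

**Step 4:** Output the cliques formed by the points of $V_i$ and their partners.

**Proposition 2.** *The expected weight of the output of* Algorithm 1 *is at most* $(2-1/(k-1))z^*$.

*Proof.* Put $P_i=\sum_{u\in V_i}\sum_{j\ne i}\|p_j(u)\|^2$ and $\Psi_i=\sum_{u\in V_i}\|\sum_{j\ne i}p_j(u)\|^2$. Expanding the squares gives

$$\Phi_i=(k-1)P_i-\Psi_i. \tag{1}$$

The partners $v_j,v_l$ of a hub point $u$ are independent, so

$$\mathrm E\|v_j-v_l\|^2=\mathrm E\|v_j-u\|^2+\mathrm E\|v_l-u\|^2-2p_j(u)^\top p_l(u).$$

Hence the expected weight for hub $i$ is

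$$(k-1)S_i+P_i-\Psi_i\ \le\ (k-1)S_i+\frac{\Phi_i}{k-1}\ \le\ \frac{k(k-2)}{k-1}S_i+\frac{z^*}{k-1}. \tag{2}$$

The average of $S_i$ over $i$ is at most $2z^*/k$, which gives the assertion. □

Since $P_i\le S_i$, the left side of (2) is also at most $kS_i$. Taking minimum weight matchings as $\boldsymbol x$ and trying all hubs thus gives the known deterministic ratio $2$, in time polynomial in the input size for arbitrary $k$.

### 2.2. Routing in Networks

**Problem 3.** A *network* $H$ is a connected loopless multigraph with a fixed orientation, positive integer edge lengths $\ell(e)$, and supplies $b(v)\in\mathbb{Z}_{\ge0}^k$ whose sum is a positive multiple of $\boldsymbol 1$. A *routing* assigns a vector $f(e)\in\mathbb{Z}^k$ to each edge so that

$$b(v)-\operatorname{div}f(v)\in\mathbb{Z}\boldsymbol 1\qquad\text{for every vertex } v,$$

where $\operatorname{div}$ is outflow minus inflow. We consider two minima over all routings:

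$$\underline c(H)=\min_f\sum_e\ell(e)\operatorname{osc}(f(e)),\qquad \overline c(H)=\min_f\sum_e\ell(e)\|f(e)\|_1 .$$

Clearly $\underline c(H)\le\overline c(H)$.

**Proposition 4.** *Given a network $H$ with lengths and supplies written in unary, we can construct in polynomial time an instance in $\mathbb{Q}^3$ with*

$$2(k-1)\,\underline c(H)\ \le\ z^{**}\ \le\ 2(k-1)\,\overline c(H)+1 .$$

*Proof.* Replace each edge $e$ by a path of $2\ell(e)$ unit edges, with zero supply at the new vertices. The resulting network $H'$ is simple and bipartite. Along each new path a routing is constant modulo $\boldsymbol 1$. Hence $\underline c(H')=2\underline c(H)$, and also $\overline c(H')\le2\overline c(H)$.

Number the vertices of $H'$ by $1,\dots,h$. Put $W=h\sum_v\|b(v)\|_1$ and $s=kW+1$. Sending all supplies to one vertex shows that $\overline c(H')\le W$.

We represent each vertex by a tree in $\mathbb{R}^3$.

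- For $u$ on the first side, $C_u$ consists of the segment from $(0,su,0)$ to $(sh,su,0)$ and, for each neighbor $v$, the segment from $(sv,su,0)$ to $(sv,su,s-1)$.
- For $v$ on the second side, $C_v$ is the segment from $(sv,0,s)$ to $(sv,sh,s)$.

The trees of adjacent vertices are at distance $1$, attained at the two *contacts* $(sv,su,s-1)$ and $(sv,su,s)$. Any other two trees are at distance at least $s$.

Let $q$ be a large integer. Walk around $C_v$ in steps of length $1/q$, traversing each part twice, and record the current point $W$ times after each step. This gives a list $X_v$ of at most $4shqW$ points. The set $V_i$ consists of all the lists $X_v$, together with $b_i(v)$ further copies of the first point of each $X_v$. The $k$ sets have the same size.

*Lower bound.* A clique that meets the trees of two distinct nonadjacent vertices has weight at least $s^2>(k-1)\underline c(H')$. So consider a solution without such cliques. Since $H'$ has no triangle, each clique meets at most two trees.

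Suppose that a clique has a nonempty proper subset $I$ of its colors on $C_u$ and the others on $C_v$. Its weight is at least $|I|(k-|I|)\ge k-1$. For this clique, send $\sum_{i\in I}\boldsymbol e_i$ from $u$ to $v$. These moves gather every clique at one vertex, so their sum is a routing. As $\operatorname{osc}$ is subadditive, there are at least $\underline c(H')$ such cliques.

*Upper bound.* Take a routing that attains $\overline c(H')$. For each unit of color $i$ sent from $u$ to $v$, form a clique from a point of color $i$ at the contact on $C_u$ and points of the other colors at the opposite contact on $C_v$. There are $\overline c(H')\le W$ such cliques, so enough copies are available. Each has weight $k-1$.

By the definition of a routing, every tree now carries equally many unused points of each color. On each tree, form a clique from the $r$-th unused points of the $k$ colors, for $r=1,2,\dots$. For each color the list $X_v$ has had at most $W$ insertions and at most $W$ deletions. Hence the points of such a clique are within distance $2W/q$ of each other. These cliques have total weight $\mathrm O(k^2sh^2W^3/q)$, which is at most $1$ for a polynomially bounded $q$. □

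## 3. Hardness of Approximation

In this section, we fix $k$ and construct networks for which it is hard to distinguish $\overline c\le(k+\varepsilon)N$ from $\underline c\ge(2k-2-\varepsilon)N$, where $N$ is a size parameter. The cheap routing uses a nearly $k$-regular subgraph. In the other case the relevant part of every routing is almost a forest, and this yields a potential function that certifies the larger cost.

### 3.1. Construction

**Problem 5** (2-to-1 game). An instance has two disjoint sets of variables, called left and right, an alphabet $\Sigma$, and a multiset $F$ of constraints $(u,u',\pi)$. Here $u$ is a left variable, $u'$ is a right variable, and $\pi:\Sigma\to\Sigma$ takes each value at most twice. A labeling $\lambda$ of the variables satisfies the constraint if $\pi(\lambda(u))=\lambda(u')$. The *value* of the game is the largest fraction of constraints satisfied by a labeling.

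**Proposition 6** (Khot–Minzer–Safra [10], building on Dinur et al. [7]). *For every $\eta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.* □

Weights on constraints can be replaced by repetitions with arbitrarily small error, so we have stated the unweighted form. We may assume that $|F|$ is large and that every variable occurs in a constraint. By dividing its domain, we split each map $\pi$ into two partial injections $\pi^0$ and $\pi^1$.

Fix $\varepsilon\in(0,1)$. For an integer $L$, the *left sites* are the elements of

$$\Omega=\Big\{\omega\in\mathbb{Z}^k\ \Big|\ \sum_i\omega_i=0,\ \ 1\le\omega_2,\dots,\omega_k\le L\Big\}.$$

The *right sites* are the vectors $\omega+\boldsymbol e_i$ with $\omega\in\Omega$ and $1\le i\le k$. For a right site $y$, let $a(y)$ be the sum of those $\boldsymbol e_i$ for which $y-\boldsymbol e_i\in\Omega$. We call $y$ a *boundary site* if $a(y)\ne\boldsymbol 1$. There are at most $(L+1)^{k-1}-(L-1)^{k-1}$ boundary sites. We fix $L$ so that this number is at most $\varepsilon|\Omega|/(2k)$.

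Next we fix the following constants, in this order:

$$\Lambda=\Big\lceil\frac{8k^2L}{\varepsilon}\Big\rceil,\quad 
\beta=\Big\lceil\frac{8k\Lambda}{\varepsilon}\Big\rceil^{-1},\quad 
m=\frac8\beta,\quad \Delta=\frac{2km}{\beta},\quad 
R=k\Lambda(\Delta+1)^\Lambda,\quad \delta=\frac{\varepsilon}{2R}.$$

Finally, we choose $\eta\le\beta/2$ small enough for Proposition 9 below, and take $\Sigma$ from Proposition 6. Put $D=|\Sigma|$, $M=|F|^{D+1}$ and $N=M|\Omega|$. "With high probability" means with probability tending to $1$ as $|F|\to\infty$.

**Procedure 7.**

**Input:** A 2-to-1 game. **Output:** A random network $H$.

**Step 1:** Create $M$ *nodes* at every site. At a left (right) site, each left (right) variable that occurs in $r$ constraints has $rM/|F|$ of these nodes as its copies.

**Step 2:** For every $\omega\in\Omega$ and every color $i$, repeat the following $mM$ times independently. Choose a constraint $(u,u',\pi)$, a copy of $u$ at $\omega$, a copy of $u'$ at $\omega+\boldsymbol e_i$, and a map $\sigma\in\{\pi^0,\pi^1\}$, each uniformly. Join the two copies by an edge $e$ of color $i$ with $\sigma_e=\sigma$. Call the resulting multigraph $G$.

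**Step 3:** Form a graph $\widehat G$ with a vertex $(p,\alpha)$ *over* $p$ for every node $p$ and every $\alpha\in\Sigma$. For each edge $e$ of $G$ with left end $p$ and right end $p'$, and each $\alpha$ in the domain of $\sigma_e$, add a unit edge from $(p',\sigma_e(\alpha))$ to $(p,\alpha)$. We call it a *lift* of $e$.

**Step 4:** Obtain $H$ from $\widehat G$ as follows.

- Delete the lifts of all edges incident to nodes of degree greater than $\Delta$ in $G$.
- For each node $p$ at a boundary site $y$, add a *port* with supply $a(y)$, and unit edges from the port to all vertices over $p$.
- Add a *root*, joined to every vertex of $\widehat G$ by an edge of length $\Lambda$.

Only ports have nonzero supply.

The graph $G$ has at most $3N$ nodes and exactly $kmN$ edges. The sum of $a(y)$ over all right sites is $|\Omega|\boldsymbol 1$, so the total supply is a multiple of $\boldsymbol 1$. Thus $H$ is a network of polynomial size.

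### 3.2. Games of Large Value

**Proposition 8.** *If the game has value at least $1-\eta$, then $\overline c(H)\le(k+\varepsilon)N$ with high probability.*

*Proof.* Fix an optimal labeling and give each node the label of its variable. Call an edge $e$ of $G$ *good* if $\sigma_e$ maps the label of its left end to that of its right end.

Fix $\omega$ and $i$, and consider a set of fewer than $(1-\beta)M$ nodes at the sites $\omega$ and $\omega+\boldsymbol e_i$. Each end of a random edge is uniform on the $M$ nodes of its site. Hence the edge is good and avoids the set with probability at least $(\beta-\eta)/2\ge\beta/4$. The probability that some such set covers all good edges between the two sites is at most

$$4^M(1-\beta/4)^{mM}\le(4/\mathrm e^2)^M .$$

By König's theorem, with high probability the good edges contain a matching of size at least $(1-\beta)M$ for every $\omega$ and $i$.

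At most $2kmN/\Delta=\beta N$ nodes have degree greater than $\Delta$, and each lies on at most $k$ matching edges. Remove these edges, and complete every matching to a perfect one by arbitrary pairs. At most $2\beta kN$ pairs are added in total.

For each pair in a matching of color $i$, send $\boldsymbol e_i$ from the labeled vertex over its right node to the labeled vertex over its left node. Use the lift for a retained good edge, and go through the root for an added pair. Also send the supply of each port to the labeled vertex over its node. At every vertex, $b-\operatorname{div}f$ is now $\boldsymbol 0$ or $\pm\boldsymbol 1$. The cost is at most

$$kN+2\Lambda\cdot2\beta kN+k\cdot\frac{\varepsilon N}{2k}\le(k+\varepsilon)N.\qquad\square$$

### 3.3. Games of Small Value

A set of vertices of $\widehat G$ is *thin* if it has at most $R$ vertices over each node. The following proposition is proved in Appendix A.

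**Proposition 9.** *There is $\eta_0>0$, depending only on $k,m,R,\delta$, with the following property. If the game has value at most $\eta_0$, then with high probability every thin set $X$ spans at most $|X|+\delta N$ edges of $\widehat G$.*

**Proposition 10.** *If the conclusion of* Proposition 9 *holds, then $\underline c(H)\ge(2k-2-\varepsilon)N$.*

*Proof.* Let $f$ attain $\underline c(H)$. We may assume that $\underline c(H)\le2kN$. Subtracting $f_1(e)\boldsymbol 1$ from each $f(e)$, we may also assume that $f_1=0$. Then $|f_j(e)|\le\operatorname{osc}(f(e))$ and $\operatorname{div}f_j=b_j-b_1\in\{0,\pm1\}$.

First, we pass to a thin set. Decompose each $f_j$ $(j\ge2)$ into cycles and simple paths between ports, all of unit value and following the direction of $f_j$. Each port starts at most one path of each color. The paths of one color have total length at most $2kN$, so at most $2k^2N/\Lambda$ paths have length at least $\Lambda$. Discard these paths and all cycles, and let $g$ be the remaining flow. Since $g_1=0$ and $g_j(e)$ lies between $0$ and $f_j(e)$, we have $\operatorname{osc}(g(e))\le\operatorname{osc}(f(e))$.

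The remaining paths avoid the root. After mapping each port to its node, they project to walks of length less than $\Lambda$ in a subgraph of $G$ of maximum degree at most $\Delta$. So at most $k(\Delta+1)^\Lambda$ of them pass over any node, and each has at most $\Lambda$ vertices. Therefore the set $X$ of vertices of $\widehat G$ on these paths is thin, and $\operatorname{osc}(g(e))\le R$ for every $e$.

Second, we define a potential. Every subset $X'\subseteq X$ is thin, so it spans at most $|X'|+\delta N$ edges. By the deficiency form of Hall's theorem, we can assign all but at most $\delta N$ of the edges spanned by $X$ to one of their ends, so that no vertex receives two edges. Let $\kappa(v)$ be the color of the edge assigned to $v$. Put $\kappa(v)=1$ if there is no such edge or if $v$ is a port. Define

$$\psi(v)=\begin{cases}2\omega+\boldsymbol e_{\kappa(v)}&(v\text{ belongs to a left site }\omega),\\ 2y-\boldsymbol e_{\kappa(v)}&(v\text{ belongs to a right site }y),\end{cases}$$

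where the second case includes the ports.

For an edge of color $i$ from $v$ to $u$, we have

$$\psi(v)-\psi(u)=(\boldsymbol e_i-\boldsymbol e_{\kappa(v)})+(\boldsymbol e_i-\boldsymbol e_{\kappa(u)}).$$

The inner product of $g(e)$ with either bracket is at most $\operatorname{osc}(g(e))$. If the edge has been assigned, one of the brackets vanishes. For an edge from a port to $u$, the difference is the single term $\boldsymbol e_{\kappa(u)}-\boldsymbol e_1$. Summation by parts gives

$$\sum_{t:\ \text{port}}\psi(t)^\top\operatorname{div}g(t)\ \le\ \sum_e\operatorname{osc}(g(e))+R\delta N\ \le\ \underline c(H)+\frac{\varepsilon N}2. \tag{3}$$

Lastly, we evaluate the left side. A port at site $y$ has $\psi_j=2y_j$ for $j\ge2$. Right sites outside the boundary have $a_j(y)=a_1(y)$, so we may sum over all right sites and obtain

$$\begin{aligned}\sum_{t:\ \text{port}}\psi(t)^\top\operatorname{div}f(t)&=2M\sum_{j\ge2}\sum_y\big(a_j(y)-a_1(y)\big)y_j\\&=2M\sum_{j\ge2}\sum_{\omega\in\Omega}\big((\omega_j+1)-\omega_j\big)=2(k-1)N.\end{aligned}$$

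Since $1\le y_j\le L+1$, discarding one path changes this sum by at most $2L$. Hence the left side of (3) is at least $2(k-1)N-4k^2LN/\Lambda\ge(2k-2-\varepsilon/2)N$. □

We can now prove our first main result.

**Theorem 11.** *Let $k\ge3$ and $\rho<2-2/k$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm finds a solution of expected weight at most $\rho z^{**}$ for all instances $V_1,\dots,V_k\subseteq\mathbb{Q}^3$. Under the same assumption, if $k$ is part of the input, the best constant ratio is exactly $2$ for every fixed $d\ge3$.*

*Proof.* Choose $\varepsilon$ with $\rho(k+\varepsilon)<2k-2-\varepsilon$. Given a game, apply Procedure 7 and then Proposition 4. By Propositions 8–10, with high probability

$$z^{**}\le2(k-1)(k+\varepsilon)N+1\qquad\text{or}\qquad z^{**}\ge2(k-1)(2k-2-\varepsilon)N,$$

according as the value of the game is at least $1-\eta$ or at most $\eta$. In the first case, Markov's inequality shows that an algorithm with ratio $\rho$ finds a solution below the second bound with probability bounded away from zero. A constant number of runs therefore decides the problem of Proposition 6 with bounded error.

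The last assertion follows by taking $k$ large, together with the ratio $2$ noted after Proposition 2. □

## 4. Tight Examples

In this section, we show that Proposition 2 cannot be improved. By (2), a tight example needs substantial mean displacements $p_j(u)$ whose sum over $j$ nearly vanishes. We produce them by rows of points in which the colors are slightly offset from one another.

**Example 12.** Fix $\gamma\in(0,1)$ and let $q$ be a large integer. Throughout this section, $\mathrm o(1)$ refers to $q\to\infty$. Draw the complete graph on $k+1$ vertices by straight segments that meet only at common endpoints. This is possible in $\mathbb{R}^3$, and in $\mathbb{R}^2$ if $k=3$. Enlarge the drawing by the factor $q^2$, and call its vertices $t_0,t_1,\dots,t_k$.

1. For $1\le i<j\le k$, we call $e=[t_i,t_j]$ a *main segment*. Give it an arclength coordinate $s$ that vanishes at the midpoint and increases toward $t_j$. Its *gap* is the interval $(-1,0)$, and its *row* is the interval $(0,q+1/q)$. Put $\tau^e=(\boldsymbol e_i-\boldsymbol e_j)/k$. For each color $l$, place points of color $l$ at $s=(r+\tau^e_l)/q$ for $r=1,\dots,q^2$.
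2. Each segment $[t_0,t_i]$ has an open gap of length $\sqrt{1-2/k+\gamma}$ around its midpoint, and no row.
3. Subdivide the rest of the drawing by *marks* into pieces of length at most $q^{-3}$. The marks include $t_0,\dots,t_k$ and the endpoints of all gaps and rows. Place $q$ points of every color at each mark.
4. Place one more point of color $i$ at $t_i$, for $i=1,\dots,k$.

Removing the gaps splits the drawing into stars $C_0,\dots,C_k$ with $t_i\in C_i$. We denote this instance by $J$, and the instance without the points of $C_0$ by $J^-$. □

Consider a perfect matching between colors $l$ and $m$ in $J$ or $J^-$. For a main segment $e=[t_i,t_j]$, count each pair that crosses its gap as $+1$ if the end of color $l$ is on the side of $t_i$, and as $-1$ otherwise. Let $a_e$ be the total. Let $\nu$ be the number of pairs with exactly one end in $C_0$.

**Claim 13.** *If the weight $w$ of the matching is at most $2k^2$, then*

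$$w\ \ge\ \sum_{e:\ \text{main}}\Big(|a_e|+(a_e-\tau_l^e+\tau_m^e)^2\Big)+\Big(1-\frac2k+\gamma\Big)\nu-\mathrm o(1), \tag{4}$$

*uniformly over all such matchings.*

*Proof.* All pairs have length $\mathrm O(1)$. So a pair with an end near a gap or a row lies on the corresponding segment, and a pair that joins two stars crosses the gap between them. This accounts for the term with $\nu$.

Fix a main segment $e$. Put $\lambda=q+1/q$ and $\bar s=\min\{\max\{s,0\},\lambda\}$. Consider a pair on $e$ whose ends of colors $l$ and $m$ have coordinates $s$ and $s'$. Its weight is at least $(\bar s'-\bar s)^2$, and at least $1+(\bar s'-\bar s)^2$ if it crosses the gap. At least $|a_e|$ pairs cross the gap.

The signed number of pairs passing a generic position $\xi\in(0,\lambda)$ equals $a_e$, plus the number of points of color $l$ in $[0,\xi]$, minus the number of points of color $m$ there. Integrating over $\xi$ gives

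$$\sum(\bar s'-\bar s)=a_e\lambda+q(\tau_m^e-\tau_l^e).$$

We count the nonzero terms. No pair jumps over the whole row, so each nonzero term has an end in the row. There are $q^2$ pairs whose end of color $l$ is in the row. In any other such pair, either the end of color $m$ is within distance $1$ of an endpoint of the row, or the pair has length at least $1$. Thus there are at most $q^2+\mathrm O(q)$ nonzero terms. Since $|a_e|\le2k^2$, the Cauchy–Schwarz inequality gives

$$\sum(\bar s'-\bar s)^2\ge(a_e-\tau_l^e+\tau_m^e)^2-\mathrm o(1).$$

The contributions of different segments come from different pairs, so (4) follows. □

**Proposition 14.** *The instances of* Example 12 *have the following properties.*

(a) *Both $J$ and $J^-$ satisfy $z^*\le(k-1)^2+\mathrm o(1)$.*

(b) $z^{**}(J^-)\ge(k-1)(2k-3)-\mathrm o(1)$.

(c) $z^{**}(J)\le(k-1)^2+k(k-1)\gamma+\mathrm o(1)$.

(d) *Every perfect matching between two colors of $J$ has weight at least $2-2/k-\mathrm o(1)$. If $\nu>0$, its weight is at least $2-2/k+2\gamma-\mathrm o(1)$.*

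*Proof.* (a) For $i<j$, list the marks and the row indices of $[t_i,t_j]$ in order from $t_i$ to $t_j$. At each entry but the last, match one point of color $i$ to a point of color $j$ at the next entry. Match every other point of color $i$ to a point of color $j$ at the same mark, or with the same index in the same row.

The pair across the gap has weight $1$. The row of $[t_i,t_j]$ contributes $(1-2/k)^2+\mathrm o(1)$. Each of the $2(k-2)$ other main segments at $t_i$ or $t_j$ contributes $1/k^2$. The short steps between marks contribute $\mathrm O(q^2\cdot q^{-3})$. Thus the pairs other than the one across the gap have total weight $1-2/k+\mathrm o(1)$.

Let $\boldsymbol x$ be the average of these matchings over all permutations of coincident points of the same color. Then $S_i=(k-1)(2-2/k)+\mathrm o(1)$. Each jump across a gap is now shared by $q$ coincident points, so it contributes only $q\cdot q^{-2}$ to $P_i$. By Jensen's inequality, the other pairs contribute at most their weight. Hence $P_i\le(k-1)(1-2/k)+\mathrm o(1)$. Using (1), we obtain

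$$\tfrac12\sum_iS_i=(k-1)^2+\mathrm o(1),\qquad S_i+\Phi_i\le S_i+(k-1)P_i\le(k-1)^2+\mathrm o(1).$$

(b) Take a solution of $J^-$. We may assume that its weight is at most $2k^2$. For $e=[t_i,t_j]$, let $A^e_l$ be the number of cliques that cross the gap of $e$ and have their point of color $l$ on the side of $t_i$. The induced matching between colors $l$ and $m$ has $a_e=A_l^e-A_m^e$. For any $A\in\mathbb{Z}^k$ and $\tau=\tau^e$, we have

$$\sum_{l<m}(A_l-A_m)^2\ge\sum_{l<m}|A_l-A_m|\ge(k-1)\operatorname{osc}(A),$$

$$\sum_{l<m}(A_l-A_m)(\tau_l-\tau_m)=A_i-A_j\le\operatorname{osc}(A),\qquad\sum_{l<m}(\tau_l-\tau_m)^2=\frac2k .$$

Summing (4) over all pairs of colors, we find that the weight is at least

$$\sum_{e:\ \text{main}}\Big(\frac2k+(2k-4)\operatorname{osc}(A^e)\Big)-\mathrm o(1).$$

Let $I$ be a nonempty proper subset of $\{1,\dots,k\}$, and take $l\in I$ and $m\notin I$. The stars indexed by $I$ contain one more point of color $l$ than of color $m$. So some main segment leaving $I$ has $A^e_l\ne A^e_m$. Hence the segments with $\operatorname{osc}(A^e)\ge1$ connect $t_1,\dots,t_k$, and there are at least $k-1$ of them. The weight is therefore at least $(k-1)+(k-1)(2k-4)-\mathrm o(1)$.

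(c) For each $i$, go through the marks from $t_i$ to $t_0$. At each mark but the last, form a clique from one point of color $i$ there and points of the other colors at the next mark. These cliques have total weight $k(k-1)(1-2/k+\gamma)+\mathrm o(1)$. Every mark is left with equally many points of each color, which we group at no cost. Grouping the points of each row by index costs $\binom k2\cdot\frac2k=k-1$ in total.

(d) We may assume that the weight is at most $2k^2$. The numbers $\theta_e=\tau^e_l-\tau^e_m$ satisfy $|\theta_e|\le2/k$ and $\sum_e\theta_e^2=2/k$. As the $a_e$ are integers, (4) gives

$$w\ge\frac2k+\Big(2-\frac4k\Big)\sum_e|a_e|+\Big(1-\frac2k+\gamma\Big)\nu-\mathrm o(1).$$

If $\nu=0$, then some $a_e$ is nonzero, because $C_l$ has a surplus of color $l$. If $\nu>0$, then $\nu\ge2$, because $C_0$ has equally many points of both colors. □

Our second main result follows.

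**Theorem 15.** *For every $k\ge3$, the integrality gap of* SOCPR *and the worst-case ratio of* Algorithm 1 *both equal $2-1/(k-1)$. More precisely, for every $\varepsilon>0$, each of the following holds for some instance in $\mathbb{Q}^3$, and for some instance in $\mathbb{Q}^2$ if $k=3$.*

(i) $z^{**}>(2-1/(k-1)-\varepsilon)z^*$.

(ii) *The expected weight of the output of* Algorithm 1 *exceeds $(2-1/(k-1)-\varepsilon)z^{**}$, whichever optimal solution, hub and convex combinations it uses.*

*Proof.* The upper bounds follow from Proposition 2 and $z^*\le z^{**}$. Proposition 14 remains valid after a sufficiently small perturbation to distinct rational points. Statement (i) then follows from (a) and (b), applied to $J^-$.

For (ii), let $\boldsymbol x$ be any optimal solution of SOCPR for $J$. By (a), its $\binom k2$ fractional matchings have total weight at most $\binom k2(2-2/k)+\mathrm o(1)$. By (d), in any convex combination representing one of them, the matchings with $\nu>0$ have total coefficient $\mathrm o(1)$.

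Thus, with probability $1-\mathrm o(1)$, no clique of the output has points both inside and outside $C_0$. In that event the output contains a solution of $J^-$, and (b) applies. By (c), the ratio of the expected weight to $z^{**}(J)$ is at least

$$\frac{(k-1)(2k-3)}{(k-1)^2+k(k-1)\gamma}-\mathrm o(1).$$

It remains to take $\gamma$ small and then $q$ large. □

## Appendix

### A. Thin Sets Span Few Edges

In this section, we prove Proposition 9, using the notation of Section 3. A union bound over all thin sets would fail, because their number grows with $D$, which is chosen after $\eta$. We instead set aside a small fraction of the edges of $G$. The other edges determine almost all the relevant labels, and we test these labels on the edges set aside.

Index the edges of $G$ by the $kmN$ trials in Step 2 of Procedure 7. For a set $Z$ of indices, $\widehat G-Z$ denotes $\widehat G$ without the lifts of the edges in $Z$. A thin set $Y$ is *$Z$-admissible* if every component of the subgraph of $\widehat G-Z$ induced by $Y$ has at least $D$ vertices. Put

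$$\xi=\frac{\delta}{4Rkm},\qquad c=\frac{\xi\delta}{2R}.$$

**Claim 16.** *Suppose that the game has value at most $\eta_0$, where $\eta_0$ is sufficiently small in terms of $k,m,R,\delta$. Then with high probability there is no pair $(Z,Y)$ such that $Y$ is $Z$-admissible and at least $cN$ edges of $Z$ have a lift with both ends in $Y$.*

*Proof.* Fix $Z$ and reveal the edges outside $Z$. This determines the family of $Z$-admissible sets.

To describe such a set $Y$, number its vertices over each node. Record how many there are, and record which pairs of numbers are joined by a lift of each edge outside $Z$. These data determine the induced subgraph apart from its labels. It has at most $3RN/D$ components. Since the maps $\sigma_e$ are partial injections, one label in each component determines all the others. Hence the number of admissible sets is at most

$$(R+1)^{3N}\,2^{R^2kmN}\,D^{3RN/D}\ \le\ \big((R+1)^3\,2^{R^2km+3R}\big)^N .$$

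This bound does not involve $D$.

Fix one such $Y$, and regard it as a list of at most $R$ labels for every node. Consider a trial in $Z$ between the sites $\omega$ and $\omega+\boldsymbol e_i$, and let $\vartheta$ be the probability that its edge has a lift inside $Y$. Label each variable independently as follows. Choose a uniform copy of it at $\omega$ or $\omega+\boldsymbol e_i$, and then a uniform label from the list of that copy (any label if the list is empty). The expected fraction of satisfied constraints is at least $\vartheta/R^2$. Hence $\vartheta\le R^2\eta_0$.

The trials in $Z$ are independent. If $R^2\eta_0\le 1$, the probability that at least $cN$ of them have a lift inside $Y$ is at most $2^{kmN}(R^2\eta_0)^{cN}$. Summing over $Y$ and over the $2^{kmN}$ sets $Z$, we bound the probability of failure by

$$\big((R+1)^3\,2^{R^2km+3R+2km}\,(R^2\eta_0)^c\big)^N .$$

This is at most $2^{-N}$ for sufficiently small $\eta_0$. □

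*Proof of Proposition 9.* We first bound the number of short cycles in $G$, counting two parallel edges as a cycle. One trial joins two given nodes with probability at most $|F|/M^2$, and at most $mM$ trials can join them. So the expected number of cycles of length $r$ is at most

$$(3N)^r\,(m|F|/M)^r=(3|\Omega|m|F|)^r .$$

For $r\le D$ this is $\mathrm O(|F|^D)=\mathrm o(N)$. Hence, with high probability, at most $\delta N/(4R)$ edges of $G$ lie on cycles of length at most $D$. Assume that this holds, together with the conclusion of Claim 16.

Suppose that a thin set $X$ spans more than $|X|+\delta N$ edges. Each edge of $G$ has at most $R$ lifts inside $X$. Let $K$ be the subgraph induced by $X$, without the lifts of the edges on cycles of length at most $D$. Then

$$|X|+\tfrac34\delta N\ <\ |E(K)|\ \le\ RkmN .$$

Put each edge of $G$ into $Z$ independently with probability $\xi$. Call a lift $\hat e\in E(K)$ of $e$ *anchored* if both its ends lie in components of $K-(Z\cup\{e\})$ with at least $D$ vertices. This event is independent of the event $e\in Z$.

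We show that every edge $\hat e$ on a cycle of $K-Z$ is anchored. Two edges at the same vertex of $\widehat G$ are lifts of different edges, so the cycle projects to a non-backtracking closed walk. This walk uses no edge of a cycle of length at most $D$, and therefore any $D$ consecutive edges of it form a path. In particular, the $D-1$ edges following $\hat e$ in either direction are not lifts of $e$, and they connect $D$ distinct vertices. So $\hat e$ is anchored.

The edges of $K-Z$ that are not anchored are thus bridges, and there are at most $|X|$ of them. The expected number of anchored lifts of edges outside $Z$ is at least

$$(1-\xi)|E(K)|-|X|\ \ge\ \tfrac34\delta N-\xi RkmN\ =\ \tfrac12\delta N .$$

By the independence noted above, the expected number of anchored lifts of edges in $Z$ is at least $\xi\delta N/2$. Hence, for some $Z$, at least $\xi\delta N/(2R)=cN$ edges of $Z$ have an anchored lift.

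Let $Y$ be the union of the components of $K-Z$ with at least $D$ vertices. Then $Y$ is $Z$-admissible and contains both ends of each of these lifts. This contradicts Claim 16. □
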